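# Sufficient Dimension Reduction for Regressions with Informative Censoring from a Transformation Model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing root-$n$ estimators of the central subspace of a censored survival time assume that censoring is independent of survival given the predictors. We allow, in addition to such censoring, a dropout time that follows an unknown linear transformation model. Its error may depend in an unspecified way on the survival time and on the $d$ sufficient predictors. We assume continuous predictors with known convex support, positivity and tail conditions, and cause-specific hazards of Hölder smoothness $\alpha>(d+1)/2$. For known $d$ we construct a spectral estimator that needs no linearity condition, copula model or exclusion restriction. If the predictors have full support, it is root-$n$ consistent and asymptotically normal at every distribution in the model at which the central subspace is identifiable. On other supports the same holds under a rank condition, or when there is no dropout. A minimax lower bound shows that the threshold $(d+1)/2$ cannot be reduced.

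**Keywords:** Central subspace; Competing risks; Dependent censoring; Minimax lower bound; Transformation model

## 1. Introduction

Patients often leave a study for reasons related to their prognosis, and the recorded predictors seldom explain all of that relation. The hazard among those who remain then differs from the hazard of the survival time. This is a particular problem for sufficient dimension reduction (SDR), because directions that affect only dropout enter the observed hazard and are mistaken for directions that affect survival.

Let $X\in\mathbb R^p$ be the predictor vector and $Y\in(0,\tau]$ the survival time, truncated at the end of study $\tau$. The central subspace $S=S_{Y|X}$ is the smallest subspace with $Y\perp\!\!\!\perp X\mid P_SX$, where $P_S$ is the orthogonal projection. It exists when $X$ has a positive density on an open convex support (Cook, 1998). Let $\Gamma$ be a basis of $S$ and $d$ its dimension. Throughout, $p$ is fixed and $1\le d<p$.

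Li, Wang and Chen (1999) adapted sliced inverse regression to censored data. Lu and Li (2011, Theorem 1) proved that an inverse censoring probability weighted estimator is asymptotically normal, given a root-$n$ estimator of the censoring distribution. Under linearity and coverage conditions it yields a root-$n$ estimator of $S$. Xia, Zhang and Xu (2010), Sun et al. (2019) and Zhao, Ma and Lu (2022) work with the hazard and avoid the linearity condition. The last two also avoid estimating the censoring distribution, and Zhao et al. attain the semiparametric efficiency bound. Ding, Qian and Wang (2020) treat many predictors. All of these papers assume conditionally independent censoring.

Without that assumption the survival distribution is not identifiable in general (Tsiatis, 1975). Known remedies restrict the regression of every latent time (Heckman and Honoré, 1989; Lee, 2006; Lee and Lewbel, 2013), use a parametric copula (Deresa and Van Keilegom, 2024), or combine an Archimedean copula with an excluded covariate (Tedesco, 2026). The work closest in aim is Shih, Lo and Wilke (2026). They identify ratios of index coefficients with an unknown link and copula, for predictors known not to affect censoring. We know of no root-$n$ theory for the central subspace under informative censoring without an exclusion restriction.

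We obtain such a theory by placing the structure on the dropout time. We assume for it a linear transformation model, a class that includes the proportional hazards model fitted by Lu and Li. The contribution has three parts. First, we find a functional of the observed distribution whose span lies in $S$ whatever the dependence, and equals $S$ under explicit conditions. Second, we estimate it at rate $\sqrt n$ with a Gaussian limit, without smoothness of the predictor density or of the noninformative censoring law. Third, we show that the required smoothness of the hazards is sharp. Lu and Li need no hazard smoothness, so this is an added assumption, but the lower bound shows that uniform root-$n$ estimation in our model is impossible without it.

## 2. Sufficient Dimension Reduction with Informatively Censored Responses

### 2.1 Identification of the central subspace through cause-specific hazards

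Let $D>0$ be the dropout time and $C>0$ a noninformative censoring time. We observe $n$ independent copies of $(X,\tilde Y,\Delta)$, where $\tilde Y=\min(Y,D,C)$. Here $\Delta=1$ if $Y\le\min(D,C)$, $\Delta=2$ if $D<Y$ and $D\le C$, and $\Delta=0$ otherwise.

Let $\lambda_1(t,x)$ and $\lambda_2(t,x)$, $0<t<\tau$, be the cause-specific hazards of $Z=\min(Y,D)$ for the causes $Y\le D$ and $D<Y$. Put

$$\Lambda_j(t,x)=\int_0^t\lambda_j(s,x)\,ds,\qquad \Lambda=\Lambda_1+\Lambda_2,\qquad \pi=e^{-\Lambda}.$$

With $f$ the density of $X$, put $r(t,x)=f(x)P(\tilde Y\ge t\mid X=x)$. Gradients are taken in $x$, and $\partial_e=e^\top\nabla$. The Hölder norm of order $\alpha$ bounds all derivatives up to order $\ell=\lceil\alpha\rceil-1$ and the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. We use the following conditions.

- **(C1)** The density $f$ is positive on a known open convex set $\mathcal X$ and zero elsewhere.

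- **(C2)** $C\perp\!\!\!\perp(Y,D)\mid X$. For an unknown $\gamma\in\mathbb R^p$ and an unknown continuous, strictly increasing $H:(0,\infty)\to\mathbb R$,
$$H(D)=\gamma^\top X+\varepsilon,\qquad (Y,\varepsilon)\perp\!\!\!\perp X\mid\Gamma^\top X. \tag{1}$$

- **(C3)** There is a continuous function $L(x)\ge1+|x|$ on $\mathcal X$ such that the open ball of radius $1/L(x)$ about $x$ lies in $\mathcal X$. On that ball, $f\le L(x)$, $r(\tau,\cdot)\ge1/L(x)$, and every $\lambda_j(t,\cdot)$ has Hölder norm of order $\alpha$ at most $L(x)$.

- **(C4)** The analyst chooses a positive $C^1$ weight $w$ on $\mathcal X$ with $w+|\nabla w|\le K_mL^{-m}$ for every $m$, where the $K_m$ are constants.

In (1), the joint law of $(Y,\varepsilon)$ given $\Gamma^\top X$ is unspecified. The copula may therefore vary with the sufficient predictors, and $S_{D|X}$ may contain all of $S$. Proportional hazards, proportional odds and accelerated failure time models for $D$ are special cases. Taking $D\equiv2\tau$ and $\gamma=0$ gives conditionally independent censoring with an arbitrary law.

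Condition (C4) controls the tails. On $\mathbb R^p$, the weight $w(x)=\exp(-e^{|x|^2})$ works whenever $\log L(x)\le Ke^{K|x|}$ for some $K$. If $\mathcal X$ is bounded and the bounds in (C3) hold with a constant, take $L=K/\mathrm{dist}(\cdot,\partial\mathcal X)$ and any $w\in C^\infty(\mathbb R^p)$ that is positive on $\mathcal X$ and zero elsewhere.

Our starting point is an identity that is linear in the hazards.

**Lemma 1:** *Assume (C1)–(C3) with $\alpha>1$. For every $e\perp S$ and $x\in\mathcal X$,*

$$\partial_e\Lambda(t,x)\,dH(t)=-(e^\top\gamma)\,\lambda_2(t,x)\,dt \tag{2}$$

*as measures on $(0,\tau)$.*

The proof differentiates an expected minimum. Lee and Lewbel (2013) and D'Haultfœuille and Maurel (2013) use envelope arguments of this kind in competing risks and Roy models.

The unknown $H$ and $\gamma$ cancel when (2) is compared at two predictor values. This suggests the contrast

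$$\omega(t,x,x')=\lambda_2(t,x')\nabla\Lambda(t,x)-\lambda_2(t,x)\nabla\Lambda(t,x').$$

We integrate it against test functions. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\exp(-|x-x'|^2/2)$, and let $\psi(x)=w(x)\exp(-|x-\cdot|^2/2)\in\mathcal H$. Define

$$a_j(t)=-\int_{\mathcal X}\Lambda_j(t,x)\nabla\psi(x)\,dx,\qquad b(t)=\int_{\mathcal X}\Lambda_2(t,x)\psi(x)\,dx, \tag{3}$$

$$A(t)=\{a_1(t),a_2(t)\},\qquad B(t)=\int_0^ta(s-)\wedge db(s),\qquad a=a_1+a_2. \tag{4}$$

For $g\in\mathcal H^p$ and $h\in\mathcal H$, the vector $g\wedge h$ has entries $g_l\otimes h-h\otimes g_l$. We regard $A$ and $B$ as $p$-vectors with entries in $L^2(0,\tau;\mathcal H^2)$ and $L^2(0,\tau;\mathcal H\otimes\mathcal H)$, respectively.

For such a vector $G$, let $GG^\top$ be the $p\times p$ Gram matrix of its entries. Write $\mathrm{Span}(G)$ for the column space of this matrix and $\sigma_1(G)\ge\dots\ge\sigma_p(G)$ for the square roots of its eigenvalues.

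Call $S$ *identifiable* if every law satisfying (C1)–(C3), with the same $d$ and the same observed distribution, has central subspace $S$.

**Proposition 1:** *Assume (C1)–(C4) with $\alpha>1$. Then $\mathrm{Span}(A)\subseteq S+\mathrm{Span}(\gamma)$ and $\mathrm{Span}(B)\subseteq S$. Moreover:*

*(a) If $P(D<Y)=0$, then $\mathrm{Span}(A)=S$.*

*(b) If $\mathcal X=\mathbb R^p$ and $\gamma\notin S$, then $\mathrm{Span}(B)=S$.*

*(c) If $\{\nabla\Lambda(t,x):x\in\mathcal X\}$ spans $d+1$ dimensions for one $t\in(0,\tau)$, then $\mathrm{Span}(B)=S$.*

*(d) If $\mathcal X=\mathbb R^p$ and neither span equals $S$, then $S$ is not identifiable.*

### 2.2 Spectral estimation of the central subspace

Let $R_i(t)=I(\tilde Y_i\ge t)$ and $N_{ij}(t)=I(\tilde Y_i\le t,\Delta_i=j)$ for $t<\tau$. Partition $\mathbb R^p$ into congruent boxes $c$ of volume $V$. Let $\phi_c$ be a basis of the polynomials of degree at most $\ell$ that is orthonormal for the uniform probability on $c$. We obtain it from a fixed basis on the unit cube with first element 1, and set it to zero off $c$.

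Within each box we use the least squares estimator of Aalen (1980):

$$\hat\Sigma_c(t)=\frac1{nV}\sum_iR_i(t)\phi_c(X_i)\phi_c(X_i)^\top,$$

$$\hat\Lambda_j(t,x)=\frac1{nV}\sum_i\int_0^t\phi_c(x)^\top\hat\Sigma_c(s)^{-}\phi_c(X_i)\,dN_{ij}(s),\qquad x\in c. \tag{5}$$

Here $\hat\Sigma^-$ is the inverse if the least eigenvalue is at least $1/n$, and zero otherwise. Substituting (5) into (3) and (4) gives $\hat A$ and $\hat B$. Their Gram matrices are finite sums of integrals of known functions.

To make the smoothness requirement depend on $d$ instead of $p$, we narrow the boxes in stages, following the structure-adaptive idea of Hristache et al. (2001). Put $k=d+1$ and suppose $\alpha>k/2$. Choose $\beta\in(1/(2\alpha),1/k)$, and an integer $J$ so large that $\nu=\beta/J$ satisfies $k\beta+(p+1)\nu\le1$. Split the data into $J-1$ subsamples of size $\lfloor n/\log n\rfloor$ and a last subsample containing the rest. Let $\hat T_0$ be any $k$-dimensional subspace.

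At stage $j=1,\dots,J$, use boxes with side $n^{-j\nu}$ along an orthonormal basis of $\hat T_{j-1}$ and side $n^{-\nu}$ along one of $\hat T_{j-1}^\perp$. Compute $\hat A$ from subsample $j$, with its size in place of $n$ in (5). Let $\hat T_j$ be the span of the $k$ leading eigenvectors of $\hat A\hat A^\top$.

From now on $\hat A$ and $\hat B$ denote the estimates at stage $J$. Let $\hat P$ project onto the $d$ leading eigenvectors of $\hat B\hat B^\top$ if $\sigma_d(\hat B)>n^{-1/4}$, and onto those of $\hat A\hat A^\top$ otherwise.

**Theorem 1:** *Assume (C1)–(C4) with $\alpha>(d+1)/2$.*

1. *$\sqrt n(\hat A-A,\hat B-B)$ converges in distribution to a centered Gaussian element.*

2. *If $\mathrm{Span}(A)=S$ or $\mathrm{Span}(B)=S$, then $\sqrt n\,\mathrm{vec}(\hat P-P_S)$ converges in distribution to a centered normal vector. In particular, this holds in cases (a), (b) and (c) of Proposition 1. When $\mathcal X=\mathbb R^p$, it holds whenever $S$ is identifiable.*

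The proofs are in the Appendix, where (A.3)–(A.5) give the influence function. The procedure does not estimate $H$, $\gamma$, the copula or the law of $C$, and it needs no initial consistent estimate.

The structural dimension can be estimated beforehand. Let $\tilde A$ and $\tilde B$ be computed from the whole sample with cubes of side $n^{-1/(p+1)}$. This does not involve $d$.

**Corollary 1:** *Assume (C1)–(C4) with $\alpha>1$. With probability tending to one, $\#\{l:\sigma_l(\tilde A)>1/\log n\}=d$ in case (a), and $\#\{l:\sigma_l(\tilde B)>1/\log n\}=d$ in cases (b) and (c).*

### 2.3 Sharpness of the smoothness condition

Fix $\mathcal X$, $d$ and a pair $L,w$ satisfying (C4). For $\sigma>0$, let $\mathcal P(\alpha,L,\sigma)$ be the set of laws with structural dimension $d$ that satisfy (C1)–(C3), $\sigma_{d+1}(A)\ge\sigma$ and $\sigma_d(B)\ge\sigma$. Definitions (3) and (4) make sense for every $\alpha>0$.

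**Theorem 2:**

*(a) If $\alpha>(d+1)/2$, then*

$$\lim_{u\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(\alpha,L,\sigma)}P\big(\sqrt n\,\|\hat P-P_S\|>u\big)=0.$$

*(b) Let $0<\alpha<(d+1)/2$ and $\mathcal X=(0,1)^p$. Let $w\in C^\infty(\mathbb R^p)$ be positive on $\mathcal X$ and zero elsewhere. There are $K,\sigma,\zeta>0$ such that, with $L=K/\mathrm{dist}(\cdot,\partial\mathcal X)$,*

$$\liminf_{n\to\infty}\inf_{\check P}\sup_{\mathcal P(\alpha,L,\sigma)}P\big(\|\check P-P_S\|\ge n^{-1/2+\zeta}\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

Thus, below the threshold, every estimator loses a power of $n$, even though the relevant singular values stay away from zero.

## 3. Examples

### 3.1 Nested survival and dropout subspaces

Let $X$ be standard normal and $C\equiv2\tau$. Put $\mu_1=e^{x_1}$ and $\mu_2=e^{x_2+\sin x_1}$. Before truncation at $\tau$, let

$$P(Y>y,D>z\mid X=x)=\exp\{-(\mu_1^2y^2+\mu_2^2z^2)^{1/2}\}.$$

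Then $S=\mathrm{Span}(e_1)$ lies inside $S_{D|X}=\mathrm{Span}(e_1,e_2)$, where the $e_l$ are the coordinate vectors. The cause-specific hazards are $\lambda_j=\mu_j^2/(\mu_1^2+\mu_2^2)^{1/2}$. An analysis that assumes independent censoring treats $\lambda_1$ as the hazard of $Y$, and $\lambda_1$ depends on two directions.

Model (1) holds with $H=\log$ and $\gamma=-e_2\notin S$, and (C3) holds with $\log L=Ke^{|x|}$. Theorem 1 therefore applies. One can check (2) directly: $\Lambda=t(\mu_1^2+\mu_2^2)^{1/2}$, so $\partial_{e_2}\Lambda=t\lambda_2$.

### 3.2 The designs of Lu and Li with correlated errors

In models (7)–(9) of Lu and Li (2011), the predictors are normal and the log censoring time is linear in them, with a coefficient vector outside $S$. Replace the two errors by a nondegenerate bivariate normal pair with unknown correlation, and treat the censoring time as $D$. Then (C3) holds with $\log L$ of polynomial growth. Theorem 1 applies through Proposition 1(b), although censoring is now informative.

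## 4. Discussion

A transformation model for dropout can replace conditional independence in root-$n$ dimension reduction. For predictors with full support, under (C1)–(C4) with $\alpha>(d+1)/2$, identifiability is the only remaining requirement.

The results have limits. The predictors must be continuous. If both kinds of censoring occur, their types must be recorded. We do not claim efficiency, so the estimator of Zhao et al. (2022) may have smaller variance when its assumptions hold. The boundary case $\alpha=(d+1)/2$ is open. The theory is asymptotic with $p$ fixed, and we have not studied finite-sample performance.

## Appendix: Proofs

Below, $K$ and $K_m$ denote constants that may change from line to line.

### A.1 Proof of Lemma 1

Let $F_u$ be a regular conditional law of $(Y,\varepsilon)$ given $\Gamma^\top X=u$. Fix a continuous $\varphi$ with compact support in $(0,\tau)$. Extend $\varphi_H=\varphi\circ H^{-1}$ by zero to $\mathbb R$, and put $\Phi_H(z)=\int_{-\infty}^z\varphi_H$. Define

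$$m_0(x)=\int\Phi_H\big(\min\{H(y),\gamma^\top x+z\}\big)\,F_{\Gamma^\top x}(dy,dz),$$

$$m_1(x)=\int\varphi_H(\gamma^\top x+z)\,I\{\gamma^\top x+z<H(y)\}\,F_{\Gamma^\top x}(dy,dz).$$

Along a line in direction $e\perp S$, the measure $F_{\Gamma^\top x}$ is constant. The first integrand is Lipschitz along the line, and its derivative is almost everywhere $e^\top\gamma$ times the second integrand. By Fubini's theorem, $\partial_em_0=(e^\top\gamma)m_1$ in the weak sense.

By (1), for almost every $x\in\mathcal X$,

$$m_0(x)=E\{\Phi_H(H(Z))\mid X=x\}=\int_0^\tau\varphi(t)\pi(t,x)\,dH(t),$$

$$m_1(x)=\int_0^\tau\varphi(t)\pi(t,x)\lambda_2(t,x)\,dt.$$

The right sides are $C^1$ in $x$. Hence $\int\varphi\,\partial_e\pi\,dH=e^\top\gamma\int\varphi\pi\lambda_2\,dt$ for every $x$ and $\varphi$. Since $\partial_e\pi=-\pi\,\partial_e\Lambda$ and $\pi$ is positive and continuous, (2) follows. ∎

### A.2 Proof of Proposition 1

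A line that meets $\mathcal X$ does so in an interval, and $L\to\infty$ at both ends of that interval. By (C3) and (C4), integration by parts along coordinate lines has no boundary terms. Therefore

$$e^\top a_j(t)=\int\partial_e\Lambda_j(t,x)\psi(x)\,dx,$$

$$e^\top B(t)=\iint\Big\{\int_0^te^\top\omega(s,x,x')\,ds\Big\}\psi(x)\otimes\psi(x')\,dx\,dx'.$$

Gaussian convolution is injective on $L^1$, and $w>0$ on $\mathcal X$. Together with continuity, this gives two facts:

- $T:=\mathrm{Span}(A)$ is the span of all the gradients $\nabla\Lambda_j(t,x)$.
- $e\perp\mathrm{Span}(B)$ if and only if, for all $x$ and $x'$, $e^\top\omega(\cdot,x,x')=0$ almost everywhere.

By (1), the law of $(Y,D)$ given $X$ depends only on $(\Gamma^\top X,\gamma^\top X)$. Hence $T\subseteq S+\mathrm{Span}(\gamma)$.

If $v\perp S$ and $v^\top\gamma=1$, Lemma 1 gives, for every $e\in\mathbb R^p$,

$$e^\top\omega(t,x,x')\,dt=-\{\partial_e\Lambda(t,x)\partial_v\Lambda(t,x')-\partial_e\Lambda(t,x')\partial_v\Lambda(t,x)\}\,dH(t). \tag{A.1}$$

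Let $e\perp S$. If $e^\top\gamma\ne0$, take $v=e/(e^\top\gamma)$, and (A.1) vanishes. If $e^\top\gamma=0$, then $e\perp T$ and $\partial_e\Lambda=0$. In both cases $e\perp\mathrm{Span}(B)$, so $\mathrm{Span}(B)\subseteq S$.

*Part (a).* Here $\Lambda_2=0$ and $\pi(t,x)=P(Y>t\mid X=x)$ for $t<\tau$. As $\mathcal X$ is convex, $\pi(t,\cdot)$ is a function of $P_{S'}x$ exactly when its gradients lie in $S'$. Hence $T=S$.

*Parts (b) and (c).* In both cases $\gamma\notin S$, so we may fix $v$ as in (A.1). Let $e\in S$ be orthogonal to $\mathrm{Span}(B)$. We must show that $e=0$. The expression in braces in (A.1) is continuous in $t$, and $dH$ charges every interval. So for every $t\in(0,\tau)$, the functions $\partial_e\Lambda(t,\cdot)$ and $\partial_v\Lambda(t,\cdot)$ are linearly dependent.

In case (c), the gradients at one $t$ span $S+\mathrm{Span}(\gamma)$. Choose $v$ in this space. A nontrivial combination $c_1e+c_2v$ is then both in the space and orthogonal to it, so it is zero. Since $e\perp v$ and $v\ne0$, we get $e=0$.

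In case (b), fix $t\in(0,\tau)$. For almost every $x$ and all integers $m$,

$$\pi(t,x+mv)=F_{\Gamma^\top x}\{Y>t,\ \varepsilon>H(t)-\gamma^\top x-m\}.$$

This is positive and tends to zero as $m\to-\infty$. Hence $\partial_v\Lambda(t,\cdot)\not\equiv0$, and so $\partial_e\Lambda(t,\cdot)=\kappa_t\,\partial_v\Lambda(t,\cdot)$ for some scalar $\kappa_t$. It follows that, for each real $z$,

$$\pi\{t,x+z(e-\kappa_tv)+mv\}=\pi(t,x+mv).$$

Letting $m\to+\infty$ gives $F_{\Gamma^\top(x+ze)}(Y>t)=F_{\Gamma^\top x}(Y>t)$ for almost every $x$. Thus $P(Y>t\mid X=x)$ has weak derivative zero in direction $e$, for every $t$. So $e^\perp$ is a dimension reduction subspace. Then $S\subseteq e^\perp$, and $e=0$.

*Part (d).* By (b), $\gamma\in S$, so $T$ is a proper subspace of $S$. By (a), the function $F(x)=\int_0^\tau\pi\lambda_2\,dt$ is positive at some $x_0$. Let $S'$ be any $d$-dimensional subspace containing $T$. There are infinitely many, since $\dim T<d<p$. Define

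$$q(x)=\frac{\pi(\tau,x_0)+F(x_0)/2+|P_{S'}(x-x_0)|^2-\pi(\tau,x)}{F(x)},$$

clipped to $[0,1]$ and set to zero where $F=0$. This is a function of $P_{S'}x$, and no clipping occurs near $x_0$.

Keep $X$ and $C$. If $Y\le D$, put $(Y',D')=(Z,2\tau)$. If $D<Y$, put $D'=Z$ and, by independent randomization, put $Y'=\tau$ with probability $q(X)$ and $Y'=(Z+\tau)/2$ otherwise.

The observed data are unchanged, and the law of $(Y',D')$ given $X$ depends only on $P_{S'}X$. Near $x_0$,

$$P(Y'=\tau\mid X=x)=\pi(\tau,x)+q(x)F(x)=\text{constant}+|P_{S'}(x-x_0)|^2.$$

Hence $S_{Y'|X}=S'$, and (C2) holds with $\gamma'=0$ and $\varepsilon'=H(D')$. So $S$ is not identifiable. ∎

### A.3 Linear functionals of the hazards

By (C2), $M_{ij}(t)=N_{ij}(t)-\int_0^tR_i(s)\lambda_j(s,X_i)\,ds$ is a martingale for the observed filtration, with the predictors known at time zero. For a Hilbert-valued, locally square-integrable martingale $\mathcal M$, write $\langle\mathcal M\rangle$ for the compensator of $\|\mathcal M\|^2$ at $\tau$. Lenglart's inequality states that

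$$P(\sup_t\|\mathcal M(t)\|>u)\le z/u^2+P(\langle\mathcal M\rangle>z),\qquad u,z>0.$$

**Lemma 2:** *Assume (C1)–(C4) with $\alpha>1$. Use any nonrandom sequence of partitions whose boxes have volume $V\ge n^{-1+\nu}$ and diameter at most $n^{-\nu}$, for a fixed $\nu\in(0,1)$. Let $\eta$ be the diameter of $P_Tc$. Let $\Psi$ be a continuous map from $\mathcal X$ to a separable Hilbert space, with $\|\Psi\|\le K_mL^{-m}$ for all $m$. Put $\theta(t)=\int\Psi\Lambda_j(t,\cdot)$ and $\hat\theta(t)=\int\Psi\hat\Lambda_j(t,\cdot)$.*

*Then $\hat\theta-\theta=\mathcal M+\mathcal D$, where $\mathcal M$ is a martingale and, with probability tending to one,*

$$\langle\mathcal M\rangle\le K/n,\qquad \text{total variation of }\mathcal D\le K(\eta^\alpha+n^{-1}). \tag{A.2}$$

*This holds uniformly over laws with the same $L$ and $\alpha$. For each fixed law, with $W(t,x)=\Psi(x)/r(t,x)$,*

$$\sup_t\Big\|\mathcal M(t)-\frac1n\sum_i\int_0^tW(s,X_i)\,dM_{ij}(s)\Big\|=o_p(n^{-1/2}). \tag{A.3}$$

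The use of undersmoothed least squares for linear functionals is in the spirit of Newey and Robins (2018).

*Proof.* Extend $\Psi$ by zero. Put $L_c=\inf_{c\cap\mathcal X}L$ and $\mu_c=V^{-1}\int_c\Psi\phi_c^\top$. Then

$$\hat\theta(t)=\frac1n\sum_i\int_0^t\hat W(s,X_i)\,dN_{ij}(s),\qquad \hat W(s,x)=\mu_c\hat\Sigma_c(s)^-\phi_c(x)\quad(x\in c).$$

We have $|\phi_c|\le K$ and $\|\mu_c\|\le K_mL_c^{-m}$. Also $\sum_cVL_c^{-p-1}\le K$, because $L\ge1+|x|$. Call a box *good* if $L_c<n^{\nu/4}$, and *bad* otherwise.

*Step 1: bad boxes.* On these, $\|\hat W\|\le K_mn^{1-m\nu/4}$. Moreover $\int_{L\ge n^{\nu/4}}\|\Psi\|L$ decays faster than any power of $n$. Each subject has at most one jump. So the contributions of bad boxes to $\hat\theta$ and $\theta$ have total variation at most $K/n$. We put them in $\mathcal D$.

*Step 2: Gram matrices.* A good box lies in the ball of (C3) about any of its points with $L(x)<n^{\nu/4}$. The bounds of (C3) therefore hold on it with constant $L_c$. In particular, $\Sigma_c(t)=E\hat\Sigma_c(t)=V^{-1}\int_cr\phi_c\phi_c^\top$ has eigenvalues in $[L_c^{-1},L_c]$.

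Let $n_c$ be the number of observations in $c$. It is binomial with mean at most $nVL_c$, and $nVL_c\ge1$. Symmetrize each entry of $\hat\Sigma_c-\Sigma_c$ and order the observations by $\tilde Y_i$. The supremum over $t$ is then bounded by a maximum of Rademacher partial sums. The inequalities of Lévy and Khintchine give

$$E\sup_t\|\hat\Sigma_c(t)-\Sigma_c(t)\|^{2m}\le K_m(nV)^{-2m}En_c^m\le K_m\{L_c/(nV)\}^m\le K_mn^{-3m\nu/4}.$$

There are at most $Kn^{1+p\nu/4}$ good boxes. Let $E_n$ be the event that all these suprema are at most $n^{-\nu/3}$. By Markov's inequality with $m$ large, $P(E_n)\to1$.

On $E_n$, for large $n$, we have $\hat\Sigma_c^-=\hat\Sigma_c^{-1}$ and $\|\hat\Sigma_c^{-1}\|\le2L_c$. The first entry of $\hat\Sigma_c(0)$ shows that $n_c\le2nVL_c$. Define $W_n=\mu_c\Sigma_c^{-1}\phi_c$ on good boxes and $W_n=0$ elsewhere. On $E_n$, for good boxes,

$$\|\hat W\|\le K_mL_c^{-m},\qquad \|\hat W-W_n\|\le K_mL_c^{-m}n^{-\nu/3}.$$

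Let $\mathcal M=n^{-1}\sum_i\int\hat W(s,X_i)\,dM_{ij}(s)$, summed over subjects in good boxes. Since $\lambda_j\le L_c$ on $c$, we have $\langle\mathcal M\rangle\le K/n$ on $E_n$.

*Step 3: drift.* For almost every $s$, all gradients of $\lambda_j(s,\cdot)$ lie in $T$. To see this, differentiate $\partial_e\Lambda_j=0$ in $t$, for $e$ in a basis of $T^\perp$ and $x$ in a countable dense set, and use continuity in $x$.

In a good box choose $x_0$ with $L(x_0)<\min(2L_c,n^{\nu/4})$. For $x\in c$, the point $x_0+P_T(x-x_0)$ lies in the ball of (C3) about $x_0$, and $\lambda_j(s,\cdot)$ has the same value there as at $x$. Taylor's theorem gives a polynomial $q$ of degree at most $\ell$ with $|\lambda_j(s,\cdot)-q|\le KL_c\eta^\alpha$ on $c$.

On $E_n$, least squares reproduces polynomials exactly:

$$\frac1n\sum_{X_i\in c}\hat W(s,X_i)R_i(s)q(X_i)=\int_c\Psi q.$$

Consequently

$$\Big\|\frac1n\sum_{X_i\in c}\hat W(s,X_i)R_i(s)\lambda_j(s,X_i)-\int_c\Psi\lambda_j(s,\cdot)\Big\|\le K_mVL_c^{2-m}\eta^\alpha.$$

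Summing over $c$ and integrating over $s$ proves (A.2). All constants so far are uniform over the stated class.

*Step 4: linearization.* We claim that

$$I_n=\int_0^\tau\!\!\int\|W_n-W\|^2r\lambda_j\,dx\,ds\to0.$$

Since $\mu_c=V^{-1}\int_cW\phi_c^\top r$, the function $W_n(s,\cdot)$ is the $L^2(r(s,x)dx)$ projection of $W(s,\cdot)$ onto the piecewise polynomials supported on good boxes. Continuous functions with compact support in $\mathcal X$ are dense in this $L^2$ space. Each is uniformly approximated by step functions on good boxes, because $L$ is bounded on compact sets. Also $\int\|W\|^2r\le\int L\|\Psi\|^2<\infty$. Dominated convergence gives $\iint\|W_n-W\|^2r\to0$.

Fix $u>1$. Good boxes with $L_c\le u$ therefore contribute $o(1)$ to $I_n$. On the other good boxes, the projection residual has norm at most that of $W$, so they contribute at most $K_m\sum_{L_c>u}VL_c^{2-2m}\le K/u$. Bad boxes contribute at most $\tau\int_{L\ge n^{\nu/4}}L^2\|\Psi\|^2=o(1)$. Letting $u\to\infty$ proves the claim.

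On $E_n$, the martingale inside the norm in (A.3) has predictable variation at most $Kn^{-1-2\nu/3}$ plus a nonnegative variable of mean $2I_n/n$. Lenglart's inequality gives (A.3). ∎

### A.4 Proofs of Theorem 1, Theorem 2(a) and Corollary 1

*The stages.* View $G$ as an operator into $\mathbb R^p$, of rank at most $k$ and with least positive singular value $\sigma_+$. Let $\Pi$ project onto the $k$ leading eigenvectors of $\hat G\hat G^\top$. Then $\|(I-\Pi)\hat G\|\le\|\hat G-G\|$, because $\Pi\hat G$ is a best rank-$k$ approximation. Hence

$$\|(I-\Pi)P_{\mathrm{Span}(G)}\|\le2\|\hat G-G\|/\sigma_+. \tag{$*$}$$

At every stage, the boxes have volume at least $n^{-k\beta-p\nu}\ge n^{-1+\nu}$ and diameter at most $\sqrt p\,n^{-\nu}$. Conditionally on the earlier subsamples, Lemma 2 applies to the current one with $\nu/2$ in place of $\nu$. The conditioning is legitimate because the lemma holds along every admissible sequence of partitions.

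We show by induction that $\|(I-P_{\hat T_j})P_T\|\le n^{-j\nu}$ with probability tending to one. This is trivial if $j=0$ or $T=\{0\}$. If it holds for $j-1$, the boxes at stage $j$ satisfy

$$\eta\le\sqrt p\,\{n^{-j\nu}+n^{-(j-1)\nu}n^{-\nu}\}=2\sqrt p\,n^{-j\nu}.$$

By (A.2), the stage-$j$ estimate of $A$ has error $O_p\{(\log n/n)^{1/2}+n^{-\alpha j\nu}\}$. This is $o_p(n^{-j\nu})$, because $\alpha>1$ and $j\nu\le\beta<1/2$. Since $\dim T\le k$, inequality $(*)$ completes the induction.

At stage $J$ the sample size is $n\{1-o(1)\}$. With probability tending to one, $\eta^\alpha\le Kn^{-\alpha\beta}=o(n^{-1/2})$.

*Theorem 1, part 1.* Apply Lemma 2 with $\Psi=-\nabla\psi$ and $\Psi=\psi$. Up to $o_p(n^{-1/2})$, the errors of $\hat a_1$, $\hat a_2$ and $\hat b$ are averages of independent, identically distributed, centered processes $\int_0^tW\,dM_{ij}$. Their second moments are at most $\tau\int L^2\|\Psi\|^2<\infty$ for each $t$. The central limit theorem in a separable Hilbert space gives a joint Gaussian limit in $L^2$.

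The functions $a$ and $b$ are Lipschitz in $t$. Integration by parts gives

$$\hat B(t)-B(t)=\int_0^t(\hat a-a)\wedge db+a(t)\wedge(\hat b-b)(t)-\int_0^tda\wedge(\hat b-b)+\mathcal R(t), \tag{A.4}$$

where $\mathcal R(t)=\int_0^t(\hat a-a)(s-)\wedge d(\hat b-b)(s)$. The first three terms are a bounded linear map of $(\hat a-a,\hat b-b)$ in $L^2$.

Put $\rho_n=n^{-1/2}+\eta^\alpha$, so that $\sup_t\|\hat a-a\|=O_p(\rho_n)$. Split $\hat b-b$ as in Lemma 2. The martingale part of $\mathcal R$ has a predictable integrand and predictable variation $O_p(\rho_n^2/n)$. The other part is $O_p(\rho_n^2)$ by the total variation bound. Thus $\sup_t\|\mathcal R\|=O_p(\rho_n^2)=O_p(1/n)$, which proves part 1.

*Theorem 1, part 2.* If $\mathrm{Span}(B)=S$, then $\sigma_d(B)>0$, and the rule selects $\hat B$ with probability tending to one. Otherwise $\sigma_d(B)=0$ by Proposition 1, so $\sigma_d(\hat B)=O_p(n^{-1/2})$. The rule then selects $\hat A$ with probability tending to one, and $\mathrm{Span}(A)=S$ by hypothesis.

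Let $G$ be the selected functional. The matrix $Q=GG^\top$ has rank $d$ and column space $S$. By part 1, $\hat Q=\hat G\hat G^\top$ is root-$n$ asymptotically normal. The leading rank-$d$ eigenprojection is smooth near $Q$, and

$$\hat P-P_S=(I-P_S)(\hat Q-Q)Q^++Q^+(\hat Q-Q)(I-P_S)+O_p(1/n), \tag{A.5}$$

where $Q^+$ is the Moore–Penrose inverse. This proves the limit. The remaining assertions follow from Proposition 1.

*Theorem 2(a).* On $\mathcal P(\alpha,L,\sigma)$, Proposition 1 gives $\dim T=d+1$ and $\mathrm{Span}(B)=S$. The induction uses only the uniform bound (A.2) and $\sigma_{d+1}(A)\ge\sigma$. The Lipschitz constants of $a$ and $b$ are also uniform. Hence (A.4) gives $\|\hat B-B\|=O_p(n^{-1/2})$ uniformly. The rule selects $\hat B$ with probability tending to one uniformly, and $(*)$ with $d$ in place of $k$ finishes the proof.

*Corollary 1.* For the stated cubes, (A.2) and (A.4) give errors $O_p(n^{-1/2}+n^{-\alpha/(p+1)})=o_p(1/\log n)$. Weyl's inequality and Proposition 1 give the result. ∎

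### A.5 Proof of Theorem 2(b)

We perturb the predictor density and the hazards together, a device used by Robins et al. (2009) for other functionals. Here the perturbed hazards must also come from a latent law satisfying (1).

*Step 1: latent laws.* Rescale time so that $\tau=5$. Take $C\equiv6$, $H(t)=t$ and $\gamma=e_{d+1}$, and write $s=x_{d+1}$. Let $\bar G$ be a survival function whose density is smooth on $\mathbb R$ and positive exactly on $(0,\infty)$. Choose nonzero $\varrho\in C_c^\infty(3,4)$ and $m\in C_c^\infty((1/3,2/3)^d)$. Put

$$S_0(t,u)=e^{-t}+\varrho(t)m(u),$$

with $\varrho$ so small that $-\partial_tS_0\ge e^{-5}/2$ on $[0,5]$.

Let $U=U(x)\in\mathbb R^d$ be a linear index. Let $g(t,u,s)$ be smooth and vanish unless $t\in[3,4]$ and $s\in[-1,2]$. Define

$$P(Y>t,\varepsilon>z\mid X=x)=S_0(t,U)\bar G(z)+g(t,U,t-z),\qquad 0\le t<5. \tag{A.6}$$

The last term adds the density $-g_{ts}-g_{ss}$, which has zero marginals. It is supported on $(t,z)\in[3,4]\times[1,5]$, where the product density is bounded below. So (A.6) is a probability law if $g_{ts}$ and $g_{ss}$ are uniformly small.

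With $D=s+\varepsilon$, we have $\pi=S_0(t,U)\bar G(t-s)+g(t,U,s)$. In the coordinates $(t,U,s)$, the subdensities $q_j=\pi\lambda_j$ are

$$q_2=\partial_s\pi,\qquad q_1=-\partial_t\pi-q_2. \tag{A.7}$$

The null hypothesis takes $U=U_0=(x_1,\dots,x_d)^\top$ and $g=0$. Denote its functions by $\pi^0$ and $q_j^0$. The alternative takes $U=U_0+\delta se_1$, with $\delta\to0$.

The gradients of $m$ span $\mathbb R^d$, because $m$ is nonzero with compact support. So under each hypothesis the central subspace is the row space of the index, and (1) holds. The two projections are at distance $\delta/(1+\delta^2)^{1/2}$.

Under the null, $\Lambda=-\log S_0(t,U_0)-\log\bar G(t-s)$. At any $t$ with $\varrho(t)\ne0$, its gradients span $d+1$ dimensions. Proposition 1(c) gives $\sigma_{d+1}(A)>0$ and $\sigma_d(B)>0$. Let $2\sigma$ be the smaller of these two numbers. It does not depend on $f$.

*Step 2: blocks.* Since $\alpha<(d+1)/2$, we have $d/\alpha+\min(1,1/\alpha)>2$. Choose $\rho\in(0,1)$ with $\rho\le1/\alpha$ and $d/\alpha+\rho>2$. Put $h=\delta^{1/\alpha}$, and let $h_*\asymp\delta^\rho$ be the reciprocal of an integer.

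Cut the $s$-axis at the multiples of $h_*$ into periods. Cut each period into $2^d$ equal strips, labelled by the parity classes of $\mathbb Z^d$. A *block* is a set on which $s$ lies in one strip and $U/h-\mathbf j\in[-1,1)^d$, where $\mathbf j$ belongs to that strip's class and $U$ is the alternative index. The coordinates $x_{d+2},\dots,x_p$ range over $(0,1)$. The blocks are disjoint and cover $\mathcal X$.

Independently for each block, toss a fair coin to call one half of its strip *light* and the other *heavy*. On blocks contained in the closure of $\mathcal X$, set $f=1/2$ on the light half and $f=3/2$ on the heavy half. Set $f=1$ on the rest of $\mathcal X$. We use this random density under both hypotheses. Block probabilities do not depend on the coins and are at most $Kh^dh_*$.

Take $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{\mathbf j}\chi(u-\mathbf j)=1$. Let $\varphi(s)$ repeat a rescaled copy of one fixed smooth bump on each half strip, vanishing near its ends and with average $2^d$. On each block define

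$$\xi(u,s)=\begin{cases}-3\chi(u/h-\mathbf j)\varphi(s)&\text{on the light half},\\ \chi(u/h-\mathbf j)\varphi(s)&\text{on the heavy half}.\end{cases}$$

On blocks contained in the closure of $\mathcal X$, the product $f\xi$ has mean zero over the coin at every point.

The integral of $\xi$ over a strip is $-h_*\chi(u/h-\mathbf j)$, whatever the coin. Its integral over a period is therefore $-h_*$. Hence

$$\Phi(u,s)=\int_0^s\{1+\xi(u,z)\}\,dz$$

is $O(h_*)$, and on each block it depends only on that block's coin.

*Step 3: the alternative.* Put $\Upsilon(t,u,s)=\varrho(t)\,\partial_1m(u-\delta se_1)\,\bar G(t-s)$. Let $\iota$ be a smooth cutoff that equals one near $[0,1]$ and is supported in $[-1,2]$. In (A.6) take

$$g=\iota(s)\big[\{S_0(t,u-\delta se_1)-S_0(t,u)\}\bar G(t-s)+\delta\Upsilon\Phi\big].$$

Then $g_{ts}=O(\delta)$ and $g_{ss}=O(\delta/h_*)=o(1)$, so the latent law is valid for small $\delta$.

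On $\mathcal X$ we have $\pi=\pi^0+\delta\Upsilon\Phi$. At fixed $U$, $\partial_s\pi^0=q_2^0-\delta\Upsilon$. So (A.7) gives

$$q_2=q_2^0+\delta\Upsilon\xi+O(\delta h_*),\qquad q_1=q_1^0-\delta\Upsilon\xi+O(\delta h_*). \tag{A.8}$$

All differences vanish for $t\notin[3,4]$. For small $\delta$ they also vanish on blocks not contained in the closure of $\mathcal X$, because of the support of $m$. For $t\in[3,4]$, both $q_j^0$ are bounded below.

Derivatives of order $i$ of $\delta\xi$ and $\delta\Phi$ are $O(\delta^{1-i/\alpha})$. Their Hölder norms of order $\alpha$ are therefore bounded. Since $\pi$ is bounded below, the same is true of $\lambda_j=q_j/\pi$. These hazards converge uniformly to the null hazards, so $A$ and $B$ converge to their null values. Thus all the laws constructed lie in $\mathcal P(\alpha,L,\sigma)$, for a fixed large $K$ and all small $\delta$.

*Step 4: testing.* Mix the $n$-sample laws over the coins, and condition on the block of every observation. These block labels have the same law under both mixtures. Given the labels, data from different blocks are independent.

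For a block with one observation, the term $f\xi$ in (A.8) averages to zero. The squared Hellinger distance is then $O(\delta^2h_*^2)$. For a block with $N\ge2$ observations, the one-observation likelihood ratio for a fixed coin is $1+O(\delta)$. Convexity and subadditivity bound the squared distance by $KN\delta^2$.

The expected number of observations that share a block is at most $Kn^2h^dh_*$. The squared Hellinger distance between the two mixtures is therefore at most

$$K(n\delta^2h_*^2+n^2\delta^2h^dh_*)\le K(n\delta^{2+2\rho}+n^2\delta^{2+d/\alpha+\rho}).$$

Take $\delta=n^{-1/2+2\zeta}$. Because $\rho>0$ and $d/\alpha+\rho>2$, the bound tends to zero for small $\zeta>0$. Every test between the mixtures then has error probabilities summing to at least $1-o(1)$. The two projections are eventually more than $2n^{-1/2+\zeta}$ apart. Applying this to the test that picks the projection nearer to $\check P$ proves the theorem. ∎

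## REFERENCES

- Aalen OO. A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics*. 1980; 2:1–25.
- Cook RD. *Regression Graphics*. New York: Wiley; 1998.
- Deresa NW, Van Keilegom I. Copula based Cox proportional hazards models for dependent censoring. *Journal of the American Statistical Association*. 2024; 119:1044–1054.
- D'Haultfœuille X, Maurel A. Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics*. 2013; 174:95–106.
- Ding S, Qian W, Wang L. Double-slicing assisted sufficient dimension reduction for high-dimensional censored data. *Annals of Statistics*. 2020; 48:2132–2154.
- Heckman JJ, Honoré BE. The identifiability of the competing risks model. *Biometrika*. 1989; 76:325–330.
- Hristache M, Juditsky A, Polzehl J, Spokoiny V. Structure adaptive approach for dimension reduction. *Annals of Statistics*. 2001; 29:1537–1566.
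- Lee S. Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika*. 2006; 93:996–1002.
- Lee S, Lewbel A. Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory*. 2013; 29:905–919.
- Li KC, Wang JL, Chen CH. Dimension reduction for censored regression data. *Annals of Statistics*. 1999; 27:1–23.
- Lu W, Li L. Sufficient dimension reduction for censored regressions. *Biometrics*. 2011; 67:513–523.
- Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. 2018; arXiv:1801.09138.
- Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electronic Journal of Statistics*. 2009; 3:1305–1321.
- Shih JH, Lo SMS, Wilke RA. Nonparametric regression with dependent censoring or competing risks. 2026; arXiv:2603.22914.
- Sun Q, Zhu R, Wang T, Zeng D. Counting process-based dimension reduction methods for censored outcomes. *Biometrika*. 2019; 106:181–196.
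- Tedesco L. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. 2026; arXiv:2612.01374.
- Tsiatis A. A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*. 1975; 72:20–22.
- Xia Y, Zhang D, Xu J. Dimension reduction and semiparametric estimation of survival models. *Journal of the American Statistical Association*. 2010; 105:278–290.
- Zhao G, Ma Y, Lu W. Efficient estimation for dimension reduction with censored survival data. *Statistica Sinica*. 2022; 32:2359–2380.
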